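# How Closely Can Online Smooth Backfitting Reproduce the Batch Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online smooth backfitting for generalized additive models replaces past data by the coefficients of a second-order expansion. We determine, up to logarithmic factors, how closely any one-pass algorithm with $S$ bits of memory can reproduce the batch local linear fit. We assume a non-Gaussian canonical exponential family, a fixed number $d$ of twice differentiable components, and $N$ observations arriving in blocks of size $b$. The bandwidth $h\asymp N^{-1/5}$ is given, and the fit is evaluated on a grid with spacing of order $h$. Let $r\in\{2,3,4\}$ and $d>r$, and suppose that $h^{-r}\ll S\ll h^{-r-1}$ and $b\ll N$, with polylogarithmic margins. Then the minimax distance to the batch fit is
$$N^{-9/10}\max\{b,\;S,\;(Sh)^{5/r}\}^{-(4r-5)/10}.$$
For small blocks, this distance drops by a power of $N$ whenever the memory becomes large enough for a table with one more index. The rate is attained by an expansion that is truncated according to spatial resolution and corrected by later data.

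**Key words:** Generalized additive model; Memory lower bound; Smooth backfitting; Sparse expansion; Streaming data.

## 1 Introduction

Smooth backfitting estimates each component of an additive model with the accuracy of a univariate smoother (Mammen et al., 1999), and Yu et al. (2008) extended it to generalized additive models (GAM). At a given bandwidth, the least squares fit depends on the data only through two-way tables. A nonlinear link destroys this reduction. Yang et al. (2024) therefore expand the estimating equation of each block to second order and store the coefficients; see also the preprint Yang and Yao (2021). They show that the expansion costs nothing to first order, and they bound the separate efficiency loss caused by a changing bandwidth.

Their choice of statistics raises a question that first-order theory cannot answer. On a grid of $m\asymp h^{-1}$ points per covariate, a first-order expansion has $O(m^2)$ coefficients and a second-order expansion has $O(m^3)$. What can this extra storage buy, and could a different summary of the same size do better? We measure a summary by the distance between the resulting online fit and the batch fit, and we minimize this distance over all algorithms.

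Stored expansions go back to Lin and Xi (2011), Schifano et al. (2016) and Luo and Song (2020). Huggins et al. (2017) use polynomial summaries of higher degree for parametric models, and Yi et al. (2026) give a renewable spline method for generalized nonparametric regression. These works analyze particular procedures.

Lower bounds over all procedures were obtained by Zhang and Simon (2022) and Quan and Lin (2022). They reflect the space needed to describe an accurate answer, which is only $O(m\log N)$ bits here. Wu et al. (2026) show that computing a Gaussian mean can require a logarithmic factor more space than describing it. Much larger bounds are known for worst-case inputs in least squares (Clarkson and Woodruff, 2009) and logistic regression (Munteanu et al., 2018). They do not apply to random samples from a smooth, correctly specified model.

We prove matching bounds for such samples, under the conditions of Section 3. Take a logistic or Poisson GAM with $d\ge5$, blocks of size $b\le N^{1/2}$, and $S=N^\sigma$ bits. The optimal distance is $N^{-e+o(1)}$, with $e$ as follows.

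| Memory exponent | Accuracy exponent $e$ | Range of $e$ |
|---|---|---|
| $\sigma<2/5$ | at most $4/5$ (one-sided bound) | |
| $2/5<\sigma<3/5$ | $3(1+\sigma)/4$ | $21/20$ to $6/5$ |
| $3/5<\sigma<4/5$ | $(4+7\sigma)/6$ | $41/30$ to $8/5$ |
| $4/5<\sigma<1$ | $(9+11\sigma)/10$ | $89/50$ to $2$ |

Thus, up to logarithms, the storage of a second-order expansion permits the distance $N^{-41/30}$ and nothing smaller. All these distances are below the statistical error $N^{-2/5}$, so they are consistent with the first-order theory of Yang et al. (2024).

The exponents depend on the smoothness of the components. After $n$ observations, the remaining uncertainty is largest at resolution $n^{1/5}$. An optimal algorithm exploits this by storing high-order interactions at coarse resolutions and only low-order interactions at fine ones.

Section 2 sets up the problem and describes the algorithm. Section 3 states the results, and Section 4 discusses their scope. Sections S.1–S.5 contain the proofs.

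## 2 Methodology

### 2.1 Batch smooth backfitting

Let $Z_i=(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)$, with $X\in[0,1]^d$. Given $X=x$, the response has density $\exp\{y\beta(x)-B(\beta(x))\}$ with respect to a fixed measure, where $\beta(x)=\sum_{j=1}^d\beta_j(x_j)$. The inverse link is $\mu=B'$.

We evaluate the integrals of smooth backfitting on the grid $\{a/m:0\le a\le m\}$. For a kernel $\mathcal K$, the normalized weights are
$$w_a(t)=\frac{\mathcal K\{(t-a/m)/h\}}{\sum_{a'=0}^m\mathcal K\{(t-a'/m)/h\}}.$$
Given $x$, let $U_1,\dots,U_d$ be independent indices with $\Pr(U_j=a)=w_a(x_j)$, and write $E_U$ for the average over them. The parameter $\theta=(\theta_{ja},\dot\theta_{ja})\in\mathbb R^{2d(m+1)}$ collects the component values and scaled slopes. Define the vector $\Phi=\Phi(x,U)$ by
$$\theta^\top\Phi=\sum_{j=1}^d\{\theta_{jU_j}+\dot\theta_{jU_j}(x_j-U_j/m)/h\}.$$
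The local linear smoothed likelihood is then $\sum_iE_U\{Y_i\theta^\top\Phi-B(\theta^\top\Phi)\}$, with $\Phi=\Phi(X_i,U)$.

For identifiability we place all constants in the first component. That is, we work in $\Theta=\{\theta:\sum_a\theta_{ja}=0\text{ for }j\ge2\}$, with orthogonal projection $\Pi$. Let $P_I$ denote the sample average over an index set $I$, and put
$$\psi(\theta;z)=m\Pi E_U[\Phi\{\mu(\theta^\top\Phi)-y\}],\qquad F_I(\theta)=P_I\psi(\theta;\cdot).$$
Write $F$ for $F_{\{1,\dots,N\}}$. The batch fit $\hat\theta$ is the root of $F$ in $\Theta$. We set it to zero if there is no unique root.

We write $|\cdot|$ for the Euclidean norm, $\|\theta\|=m^{-1/2}|\theta|$ for the discrete $L_2$ norm, and $\|\cdot\|_\infty$ for the maximum norm. The same symbols denote the induced operator norms on $\Theta$. The true parameter $\theta^*\in\Theta$ has entries $\beta_j(a/m)$ and $h\beta_j'(a/m)$, after constants are moved to the first component.

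### 2.2 Online algorithms

The data arrive in $N/b$ blocks of size $b$. An *$S$-bit algorithm* carries a state in $\{0,1\}^S$ from one block to the next. Each new state, and the final output $\tilde\theta$, is a measurable function of the previous state and the current block. These functions may depend on the time, on $N$, $h$ and $m$, and on an independent random seed. For a class $\mathcal P$ of distributions, define
$$\Delta(S,b)=\inf_{S\text{-bit algorithms}}\ \sup_{\mathcal P}\ E\min\{1,\|\tilde\theta-\hat\theta\|\}.$$

Throughout, $\ell=\log N$ and $N$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. The notation $u\lesssim v$ means $u\le C\ell^Cv$.

### 2.3 The proposed method

**Sparse expansion.** Let $m$ be a power of two. For $0\le l\le\log_2m$, let $\Lambda_l$ replace each of the $2d$ sequences in $\theta$ by its linear interpolant at the indices divisible by $m/2^l$. Put $\Lambda_{-1}=0$ and $\theta^{[l]}=(\Lambda_l-\Lambda_{l-1})\theta$, so that $\theta=\sum_l\theta^{[l]}$.

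Let $T=S/(m\ell^{13})$. For a center $\vartheta\in\Theta$ and $\delta=\theta-\vartheta$, define
$$\mu_\vartheta(\theta)=\sum_{q=0}^{10}\frac{\mu^{(q)}(\vartheta^\top\Phi)}{q!}\sum_{2^{l_1+\dots+l_q}\le T}\ \prod_{i=1}^q\Phi^\top\delta^{[l_i]}.\tag{1}$$
Let $\psi_\vartheta$ be $\psi$ with $\mu(\theta^\top\Phi)$ replaced by $\mu_\vartheta(\theta)$. The restriction on the product of resolutions is the hyperbolic cross of sparse grid approximation (Bungartz and Griebel, 2004). Sparse Taylor expansions in other settings appear in Cohen et al. (2011).

**Epochs.** Let $n_1=b\lceil S/(b\ell^2)\rceil$. Cut the stream at the times $2^in_1$ and $N-2^in_1$, for all $i\ge0$ with $2^in_1\le N/3$. This gives times $0=t_0<\dots<t_J=N$ and $J=O(\ell)$ epochs $I_k=(t_{k-1},t_k]$. Their lengths satisfy $n_k\ge n_1=n_J$, and adjacent lengths are comparable.

An epoch is *early* if $t_{k-1}\le N/3$, and then $n_k\asymp t_k$. Otherwise it is *late*, and then $t_{k-1}\ge2N/3$ and $n_k\asymp N-t_{k-1}$. The observations of the first and last epochs are kept until those epochs end.

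**Centers.** For an early epoch, let $m_k$ be the largest power of two not exceeding $\min(m,t_k^{1/5})$. On the grid of size $m_k$ we use the bandwidth $hm/m_k$. To *transfer* a parameter to a finer grid, interpolate it linearly, rescale the slopes by the ratio of bandwidths, and move constants to the first component.

Let $p_1$ be the root of $F_{I_1}$ on grid $m_1$. For each later early epoch, obtain $p_k$ by one Newton step for $F_{I_k}$ on grid $m_k$, starting from the transfer of $p_{k-1}$. The center $\vartheta_k$ of an early epoch is the transfer of $p_{\max(k-1,1)}$ to grid $m$.

For a late epoch, $\vartheta_k$ solves the linear equation
$$\sum_{i<k}n_i\{F_{I_i}(\vartheta_i)+F_{I_i}'(\vartheta_i)(\theta-\vartheta_i)\}=0.\tag{2}$$
Write $\tilde H_k=t_{k-1}^{-1}\sum_{i<k}n_iF_{I_i}'(\vartheta_i)$ for its normalized matrix.

**Corrected estimating function.** Put $\psi_k=\psi_{\vartheta_k}$ for $1\le k<J$, $\psi_J=\psi$ and $\psi_0=0$. Define
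$$\tilde F=\frac1N\sum_{k=1}^J\big(t_kP_{I_k}\psi_k-t_{k-1}P_{I_k}\psi_{k-1}\big).\tag{3}$$
Each epoch is thus summarized at two centers, and the difference corrects the expansion of all earlier data. This adapts the recursive control variates of Nguyen et al. (2017) and Li et al. (2022). Jordan et al. (2019) similarly use local data to supply higher-order terms.

Finally, starting from $\vartheta_J$, perform $\lceil\ell\rceil$ iterations of
$$\theta\leftarrow\theta-\tilde H_J^{-1}\tilde F(\theta),\tag{4}$$
and output the result as $\tilde\theta$. Every stored number is rounded to $O(\ell)$ bits.

## 3 Theoretical Results

We impose the following conditions.

**(A1)** The function $B$ is finite on $\mathbb R$, and $B''>0$.

**(A2)** The dimension $d\ge2$ and a constant $R\ge1$ are fixed. The class $\mathcal P$ consists of the models in which $X$ has a density with values in $[1/R,R]$, and each $\beta_j$ is twice continuously differentiable with $|\beta_j|,|\beta_j'|,|\beta_j''|\le R$.

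**(A3)** The kernel is Lipschitz, positive on $(-1,1)$ and zero elsewhere.

**(A4)** The grid size $m\asymp N^{1/5}$ is a power of two, and $1\le mh\le\kappa$ for a fixed $\kappa$.

These conditions cover logistic and Poisson models with the Epanechnikov kernel. The design density is unknown and need not be smooth. Our first result applies to every algorithm.

**Theorem 1.** *Assume (A1)–(A4). Fix $1\le r<d$ with $\mu^{(r)}\not\equiv0$. Let $\nu$ be an integer and $n$ a multiple of $b$ such that*
$$\nu\le m/\ell,\qquad m^2\ell^2\le n\le\nu^5/\ell^2,\qquad S+m^r\ell=o\{\min(n,m\nu^r)\}.\tag{5}$$
*Then*
$$\Delta(S,b)\ge c\,(mn)^{1/2}\nu^{-2r}/N.$$
*The bound also holds when the design is known to be uniform.*

For $r\in\{2,3,4\}$, consider the range
$$m^r\ell^{13}\le S\le m^{r+1}\ell^{-13},\qquad b\le N\ell^{-13},\tag{6}$$
and define
$$n_*=\max\{b,\ S,\ (S/m)^{5/r}\},\qquad \Delta_r=\frac{m^{1/2}}N\,n_*^{1/2-2r/5}.$$

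**Theorem 2.** *Under (A1)–(A4) and (6), the method of Section 2.3 is an $S$-bit algorithm. Uniformly over $\mathcal P$, it satisfies $\|\tilde\theta-\hat\theta\|\lesssim\Delta_r$ with probability at least $1-N^{-5}$.*

The two bounds match.

**Theorem 3.** *Assume (A1)–(A4).*

*(1) If the response family is not Gaussian, $r\in\{2,3,4\}$, $d>r$ and (6) holds, then*
$$\Delta_r\lesssim\Delta(S,b)\lesssim\Delta_r.$$

*(2) For every response family, if $S\le m^2\ell^{-13}$ and $b\le N\ell^{-13}$, then $\Delta(S,b)\gtrsim N^{-4/5}$.*

The quantity $n_*$ is the first time at which relevant information must be discarded. By then a block has ended and the raw data no longer fit in memory. Nor does a table with one axis at resolution $m$ and $r$ axes at resolution $n_*^{1/5}$.

The sequence of jumps ends when a full $d$-way table, or the sample itself, can be stored. For Gaussian responses it ends at two-way tables.

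**Proposition 1.** *Assume (A1)–(A4). Suppose that $S\ge\ell^4\min(m^d,N)$, or that the family is Gaussian and $S\ge\ell^4m^2$. Then $\Delta(S,b)=O(N^{-\alpha})$ for every fixed $\alpha$.*

**Remark.** Suppose the centers have error $t^{-2/5}$ at time $t$. Adding the remainders of uncorrected expansions then gives $N^{-4/5}$ at first order and $N^{-1}b^{-1/5}$ at second order. We do not claim that these are the exact errors of existing procedures. For bounded $b$, Theorem 2 improves on both estimates using only about $m^2$ bits. With about $m^3$ bits it reaches $N^{-41/30}$, which is optimal for non-Gaussian families with $d\ge4$. The implementation in Yang and Yao (2021) keeps its coefficients as functions on $[0,1]^d$. At that larger storage size, Proposition 1 applies.

## 4 Discussion

We have fixed the bandwidth in order to separate the cost of the nonlinear link from the cost of bandwidth updating. The lower bounds hold even when $N$ and $h$ are announced in advance, so they also cover algorithms that are not told them. The matching algorithm does use this knowledge.

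Three matters remain open. We give only a lower bound for $S\ll m^2$. We do not describe the transitions inside the polylogarithmic windows excluded by (6). Finally, our results concern the grid version of smooth backfitting, with a bounded number of grid points per bandwidth. The version with exact integrals is not covered.

## S.1 Auxiliary Lemmas

"With high probability" means with probability at least $1-N^{-\alpha}$, uniformly over $\mathcal P$, for any prescribed $\alpha$. Constants may depend on $\alpha$. For a symmetric operator on $\Theta$, the norm $\|\cdot\|$ is the spectral radius and so is at most $\|\cdot\|_\infty$. We use this fact without further comment.

The first lemma is a grid version of the stability theory in Mammen et al. (1999) and Yu et al. (2008).

**Lemma 1.** *Let $H=E\psi'(\theta^*;Z)$. Then $\|H\|_\infty+\|H^{-1}\|_\infty\le C$. Let $I$ be a fixed set with $m^2\ell^2\le|I|\le N$, and put $\epsilon_I=(m\ell/|I|)^{1/2}+m^{-2}$. With high probability:*

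*(i) $\|F_I(\theta^*)\|_\infty\le C\epsilon_I$;*

*(ii) $\|F_I'(\theta^*)-H\|_\infty\le C\ell^{-1/2}$, and $F_I'$ is $C$-Lipschitz in $\|\cdot\|_\infty$ on the unit ball about $\theta^*$;*

*(iii) $F_I$ has a unique root, which lies within $C\epsilon_I$ of $\theta^*$ in $\|\cdot\|_\infty$.*

*The same statements hold with $(m,h)$ replaced by $(m',hm/m')$, for $N^{1/20}\le m'\le m$.*

*Proof.* By (A3) and (A4), uniformly in $a$,
$$m\int_0^1w_a(t)\{u+u'(t-a/m)/h\}^2dt\asymp u^2+u'^2.\tag{7}$$
For $v\in\Theta$, write $v^\top\Phi=\sum_jV_j$ by components. Under the uniform design the $V_j$ are independent, so $E(v^\top\Phi)^2\ge\sum_j\operatorname{var}V_j$. For $j\ge2$, (7) and $\sum_av_{ja}=0$ give
$$\operatorname{var}V_j\ge cm^{-1}\sum_a(v_{ja}^2+\dot v_{ja}^2).$$
The first component is then controlled through $V_1=v^\top\Phi-\sum_{j\ge2}V_j$. Hence $E(v^\top\Phi)^2\asymp\|v\|^2$, and (A2) extends this to every design in $\mathcal P$. Since $\mu'$ is bounded above and below on compact sets, $\|H\|+\|H^{-1}\|\le C$.

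The within-component part $H_0$ of $mE\{\mu'(\theta^{*\top}\Phi)\Phi\Phi^\top\}$ is block diagonal. By (7), its $2\times2$ blocks have eigenvalues in $[c,C]$. All remaining entries are $O(1/m)$, as are the entries of $\mathrm{Id}-\Pi$. Thus $\|Hv-H_0v\|_\infty\le C\|v\|$. This gives $\|H\|_\infty\le C$ and
$$\|v\|_\infty\le C(\|Hv\|_\infty+\|v\|)\le C\|Hv\|_\infty.$$

Put $n=|I|$. Since $|\theta^{*\top}\Phi-\beta(x)|\le Cm^{-2}$, each coordinate of $EF_I(\theta^*)$ is $O(m^{-2})$. The response is conditionally sub-exponential by (A1), so Bernstein's inequality gives (i).

Before projection, each entry of $F_I'(\theta^*)$ averages variables bounded by $Cm$. In each row, two of these variables are nonzero with probability $O(m^{-1})$, and the others with probability $O(m^{-2})$. Bernstein's inequality bounds the absolute row sums of the deviations by
$$C\{m(\ell/n)^{1/2}+m^2\ell/n\}\le C\ell^{-1/2}.$$
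It also gives $\max_{j,a}mP_Iw_a(X_j)\le C$, which implies the Lipschitz bound in (ii).

By (i) and (ii), the map $\theta\mapsto\theta-H^{-1}F_I(\theta)$ is a contraction of a ball of radius $C\epsilon_I$ about $\theta^*$ into itself. Its fixed point is a root of $F_I$. The root is unique because the smoothed likelihood is concave, with a nonsingular Hessian at that point. □

For a function $\rho(x,u)$, let $G_\rho(x)=m\Pi E_U\{\Phi\rho(x,U)\}$. The norm $\|\rho\|_\infty$ is taken over the pairs with $\prod_jw_{u_j}(x_j)>0$. We write $PG_\rho=EG_\rho(X)$.

**Lemma 2.** *Suppose that a nonrandom family of bounded functions $\rho$ has an $N^{-10}$-net in $\|\cdot\|_\infty$ of size $\exp(Cm\ell)$. If $|I|\ge m^2\ell$, then with high probability, simultaneously over the family,*
$$\|(P_I-P)G_\rho\|\le C(m\ell/|I|)^{1/2}\|\rho\|_\infty+CN^{-9}.$$

*Proof.* Fix $\rho$ and $v\in\Theta$ with $\|v\|=1$. The variable $m^{-1}v^\top G_\rho=E_U(v^\top\Phi\,\rho)$ has variance at most $C\|\rho\|_\infty^2$ and absolute value at most $Cm^{1/2}\|\rho\|_\infty$. By Bernstein's inequality, its centered average is at most
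$$C\|\rho\|_\infty\{(m\ell/|I|)^{1/2}+m^{3/2}\ell/|I|\},$$
except with probability $\exp(-C'm\ell)$, where $C'$ can be made arbitrarily large. The first term dominates because $|I|\ge m^2\ell$.

Take a union bound over the net of functions and a $1/2$-net of the unit sphere of $\Theta$, which has size $\exp(Cm)$. The bound extends to the whole family because $\|G_\rho-G_{\rho'}\|\le Cm^{1/2}\|\rho-\rho'\|_\infty$. □

The net condition holds for any family that depends on $O(m)$ bounded parameters with Lipschitz constant $N^C$. Lemma 2 therefore permits data-dependent centers and evaluation points.

Define $\|\theta\|_*=\max_l4^l\|\theta^{[l]}\|_\infty$. Linear interpolation at level $l$ has error $O(4^{-l})$ for $\beta_j$, and error $O(h2^{-l})=O(4^{-l})$ for $h\beta_j'$. Thus $\|\theta^*\|_*\le C$. Since $\|\theta^{[l]}\|_\infty\le2\|\theta\|_\infty$, we obtain
$$\theta=\Lambda_l\theta\quad\Longrightarrow\quad\|\theta\|_*\le C+2\cdot4^l\|\theta-\theta^*\|_\infty.\tag{8}$$

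**Lemma 3.** *The function $P_I\psi_\vartheta$ is determined by $\vartheta$ and $O(mT\ell^{10})$ sample averages. Suppose that $T\ge m^{r-1}$ with $r\le4$, and that $\theta$ and $\vartheta$ lie within distance one of $\theta^*$ in $\|\cdot\|_\infty$. Then $\rho=\mu(\theta^\top\Phi)-\mu_\vartheta(\theta)$ satisfies both*
$$\|\rho\|_\infty\lesssim\|\delta\|_\infty^r\qquad\text{and}\qquad\|\rho\|_\infty\lesssim(1+\|\delta\|_*)^{10}T^{-2}+\|\delta\|_\infty^{11}.$$

*Proof.* The vector $\delta^{[l]}$ lies in a fixed space of dimension $O(2^l)$. In the nodal bases of these spaces, each retained term of (1) is a multilinear form with $O(T)$ coefficients. There are $O(\ell^{10})$ terms and $O(m)$ output coordinates.

The full Taylor polynomial of degree ten has remainder $O(\|\delta\|_\infty^{11})$. A term omitted from (1) has $2^{l_1+\dots+l_q}>T\ge m^{r-1}$, and hence $q\ge r$. Such a term is bounded both by $C\|\delta\|_\infty^r$ and by
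$$C\|\delta\|_*^q\,4^{-(l_1+\dots+l_q)}\le C\|\delta\|_*^qT^{-2}.$$
Summing over the omitted terms gives the two bounds. □

The last lemma shows that a random table cannot be compressed, whether it is sparse or dense.

**Lemma 4.** *Let $X$ be uniform. Let $\varphi_1,\dots,\varphi_D$ be bounded by one and have disjoint supports, each of volume at most $C/D$. Suppose that each $\varphi_\omega(X)$ is symmetric and satisfies $\Pr\{|\varphi_\omega(X)|\ge c\}\ge c/D$. Put $W_\omega=\sum_{i\le n}\varphi_\omega(X_i)$. Then, for some $c'>0$,*
$$\sup_v\Pr(|W-v|^2\le c'n)\le3n^{1/2}\exp\{-c'\min(n,D)\}.$$

*Proof.* First let the sample size be Poisson with mean $n$, and put $\lambda=n/D$. The $W_\omega$ are then independent and symmetric.

If $\lambda\ge1$, then $EW_\omega^2\asymp\lambda$ and $EW_\omega^4\le C\lambda^2$, so the Paley–Zygmund inequality applies. If $\lambda<1$, then with probability at least $c\lambda$ the support of $\varphi_\omega$ contains exactly one observation, at which $|\varphi_\omega|\ge c$. In both cases, symmetry gives, for every $v_\omega$,
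$$\Pr\{(W_\omega-v_\omega)^2\ge c\max(\lambda,1)\}\ge c\min(\lambda,1).$$
By Chernoff's bound, at least $c\min(n,D)$ of these events occur, except with probability $\exp\{-c\min(n,D)\}$. When they do, $|W-v|^2>c'n$. Finally, condition on the sample size being $n$, an event of probability at least $1/(3n^{1/2})$. □

## S.2 Proof of Theorem 1

*Proof.* We construct two initial segments that lead to the same memory state. We then show that a common continuation gives them different batch fits. Note that (5) implies $n<N$, $\nu\ge m^{2/5}$ and $r\le4$.

**Step 1: the prior.** Since $\mu$ is analytic, there is $s_0\in[-1/2,1/2]$ with $\gamma=\mu^{(r)}(s_0)/r!\ne0$. Fix a nonzero smooth function $\chi$, supported in $(0,1)$, with $\chi(1-t)=-\chi(t)$ and $|\chi|,|\chi'|,|\chi''|\le1$. Put $\chi_a(t)=\chi(\nu t-a+1)$ and $\tau=\nu^{-2}$. For signs $\xi_{ja}$, define
$$f_\xi(x)=\sum_{j=2}^{r+1}\sum_{a=1}^\nu\xi_{ja}\chi_a(x_j),\qquad\beta_\xi=s_0+\tau f_\xi.$$
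With the uniform design, all these models belong to $\mathcal P$.

Draw $\xi$ uniformly. It suffices to bound the Bayes risk, and by fixing the seed we may take the algorithm to be deterministic. Let $A$ denote the first $n$ observations and $A_+$ the remaining ones.

**Step 2: the posterior.** Define
$$V_{ja}=\tau\sum_{i\le n}\chi_a(X_{ij})\{Y_i-\mu(s_0)\}.$$
Let $\mathcal G$ be the event that
$$\max_{j,a}|V_{ja}|\le\tfrac12,\qquad\max_\xi\Big|\sum_{i\le n}f_\xi(X_i)^2-nr\!\int\!\chi^2\Big|\le C(n\nu)^{1/2},\qquad\max_{i\le n}|Y_i|\le N.$$
Given $\xi$, the mean and variance of $V_{ja}$ are $O(n/\nu^5)=O(\ell^{-2})$, so Bernstein's inequality controls the first condition. Hoeffding's inequality and a union bound over the $2^{r\nu}$ sign vectors control the second. The third follows from (A1). Hence $\Pr(\mathcal G)\to1$.

The log likelihood ratio of $A$ against the constant model $s_0$ is
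$$\xi^\top V-\tfrac12\mu'(s_0)\tau^2\sum_{i\le n}f_\xi(X_i)^2+O(n\tau^3).$$
Both $n\tau^3$ and $\tau^2(n\nu)^{1/2}$ are at most $1/\nu$. Let $\bar V$ be $V$ rounded to multiples of $1/N$. On $\mathcal G$, the log likelihood ratio equals $\xi^\top\bar V$ plus a constant plus $o(1)$, uniformly in $\xi$. The product law $\pi_{\bar V}(\xi)\propto\exp(\xi^\top\bar V)$ therefore satisfies
$$\pi_{\bar V}(\xi)\le2\Pr(\xi\mid A)\quad\text{on }\mathcal G.\tag{9}$$
Under this law, each sign takes each value with probability at least $1/5$.

**Step 3: two segments with the same state.** Let $\theta^0\in\Theta$ represent the constant $s_0$. On $\mathcal G$, let $M=M(A)$ consist of:

- the state of the algorithm after reading $A$;
- the vector $\bar V$;
- the Taylor coefficients of $\sum_{i\le n}\psi(\theta;Z_i)$ at $\theta^0$ up to degree $r-1$, rounded to multiples of $N^{-12}$.

Off $\mathcal G$, let $M$ be a special symbol. There are $O(m^r)$ Taylor coefficients, each polynomially bounded on $\mathcal G$. Thus $M$ takes at most $\exp(S+Cm^r\ell)$ values.

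Define a law $\mathbb Q$ as follows. Draw $A$ from its marginal law, and draw a conditionally independent copy $A'$ given $M$. Next draw $\xi$ from $\pi_{\bar V}$, or uniformly if $M$ is the special symbol. Finally draw $A_+$ from the model $\beta_\xi$.

The event $\mathcal G$ is determined by $M$, so it holds for $A$ exactly when it holds for $A'$. By (9), every nonnegative function $\phi$ satisfies
$$E_{\mathbb Q}\{1_{\mathcal G}\phi(A,\xi,A_+)\}=E_{\mathbb Q}\{1_{\mathcal G}\phi(A',\xi,A_+)\}\le2E\phi(A,\xi,A_+),\tag{10}$$
where the last expectation refers to the original Bayes experiment.

**Step 4: the segments have different tables.** Restrict $a$ to multiples of $\lceil2\kappa\rceil+1$. The functions
$$w_a(x_1)\prod_{j=2}^{r+1}\chi_{a_j}(x_j)$$
then satisfy the conditions of Lemma 4 with $D\asymp m\nu^r$. Let $W$ and $W'$ be their sums over $A$ and $A'$. Conditional independence gives
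$$\mathbb Q(|W-W'|^2\le c'n)\le\sum_s\sup_v\Pr(|W-v|^2\le c'n,\ M=s).$$
By Lemma 4, the right side is at most $3n^{1/2}\exp\{S+Cm^r\ell-c'\min(n,D)\}$. This tends to zero by (5).

For $0\le a\le m$, consider the polynomial
$$Q_a(\xi)=\sum_{i\le n}\{w_a(X_{i1})f_\xi(X_i)^r-w_a(X_{i1}')f_\xi(X_i')^r\}.$$
For the selected indices $a$, the coefficient of $\xi_{2a_2}\cdots\xi_{r+1,a_{r+1}}$ in its multilinear form is $r!$ times the corresponding entry of $W-W'$. Centering the signs leaves these top-degree coefficients unchanged. Products of centered signs are orthogonal under $\pi_{\bar V}$, so on $\mathcal G$,
$$E_{\pi_{\bar V}}\sum_aQ_a^2\ge c|W-W'|^2.$$

We now use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). If $Q$ is a polynomial of degree at most $r$ in independent signs whose atoms have probability at least $1/5$, then $EQ^4\le C_r(EQ^2)^2$. By Minkowski's inequality,
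$$E_{\pi_{\bar V}}\Big(\sum_aQ_a^2\Big)^2\le C_r\Big(E_{\pi_{\bar V}}\sum_aQ_a^2\Big)^2.$$
The Paley–Zygmund inequality, applied conditionally on $(A,A')$, now yields
$$\mathbb Q\Big(\mathcal G,\ \sum_aQ_a(\xi)^2\ge cn\Big)\ge c.\tag{11}$$

**Step 5: the batch fits differ.** Let $\hat\theta$ and $\hat\theta'$ be the batch fits for $(A,A_+)$ and $(A',A_+)$. By (10), with $\mathbb Q$-probability tending to one, $\mathcal G$ holds and the conclusions of Lemma 1 hold for both samples. On this event, since $\nu\le m/\ell$,
$$s:=(\hat\theta-\theta^0)^\top\Phi=\tau f_\xi(x)+O(\ell^{1/2}m^{-2})=\tau\{f_\xi(x)+O(\ell^{-3/2})\}.$$
Taylor's theorem gives
$$\mu(s_0+s)=\sum_{q<r}\frac{\mu^{(q)}(s_0)}{q!}s^q+\gamma\tau^rf_\xi(x)^r+\rho(x,U),\qquad\|\rho\|_\infty\le C\tau^r\ell^{-3/2}.$$

Put $\Gamma=\sum_{i\le n}\{\psi(\hat\theta;Z_i)-\psi(\hat\theta;Z_i')\}$. We consider its three parts in turn.

- The responses and the terms of degree below $r$ contribute $O(N^{-10})$, because the two segments share $M$.
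- The remainder $\rho$ belongs to a family indexed by $(\theta,\xi)$ that satisfies the net condition of Lemma 2. Both segments have uniform covariates, so the population means cancel. With probability tending to one, this part has norm $O\{(mn)^{1/2}\tau^r/\ell\}$.
- The middle term has entry $\gamma\tau^rmQ_a(\xi)$ in the coordinate $\theta_{1a}$, which $\Pi$ leaves unchanged.

By (11), we have $\|\Gamma\|\ge c(mn)^{1/2}\tau^r$ with $\mathbb Q$-probability at least $c$.

The estimating function of $(A',A_+)$ vanishes at $\hat\theta'$ and equals $-\Gamma/N$ at $\hat\theta$. By Lemma 1, its derivative is bounded on the segment between these points. Therefore
$$\|\hat\theta-\hat\theta'\|\ge c(mn)^{1/2}\tau^r/N$$
on a subset of $\mathcal G$ of $\mathbb Q$-probability at least $c$.

The algorithm returns the same output on both streams, so its two truncated losses add up to at least this bound. By (10), their expected sum on $\mathcal G$ is at most four times the Bayes risk. This proves the theorem. □

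## S.3 Proof of Theorem 2

*Proof.* We first use exact arithmetic. By (6), $m^{r-1}\le T\le m^4$ and $m^2\ell^2\le n_1=o(N)$. We work on the event where Lemmas 1 and 2 hold for the $O(\ell)$ index sets and grids used below. This event has high probability.

**Step 1: early centers.** Transferring from grid $m'$ turns a maximum-norm error $\eta$ into an error of at most $C(\eta+m'^{-2})$. By Lemma 1, a Newton step for $F_{I_k}$ turns an error $\eta=o(1)$ into an error of at most $C(\epsilon_{I_k}+\eta^2)$. On grid $m_k$ we have $\epsilon_{I_k}\asymp\ell^{1/2}m_k^{-2}$, and $m_k\asymp m_{k-1}$.

By induction, $p_k$ has error at most $C\ell^{1/2}m_k^{-2}$. The constant does not grow with $k$, because the quadratic term is $o(\epsilon_{I_k})$ at each step. Together with (8), this gives
$$\|\vartheta_k-\theta^*\|_\infty\lesssim n_k^{-2/5},\qquad\|\vartheta_k\|_*\lesssim1\qquad(k\text{ early}).\tag{12}$$

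**Step 2: late centers.** We show that
$$\|\vartheta_k-\hat\theta\|_\infty\le C(mn_k\ell)^{1/2}/N\qquad(k\text{ late}).\tag{13}$$
Assume inductively that all previous late centers lie within $N^{-3/8}$ of $\hat\theta$. Lemma 1 and (12) then give $\|\tilde H_k-H\|_\infty=o(1)$. Write $t=t_{k-1}$. Evaluating the left side of (2) at $\hat\theta$ yields
$$\|\vartheta_k-\hat\theta\|_\infty\le C\|F_{(0,t]}(\hat\theta)\|_\infty+\frac CN\sum_{i<k}n_i\|\vartheta_i-\hat\theta\|_\infty^2.$$
The second term is $O(N^{-3/4})$. It is negligible because $(mn_k)^{1/2}/N\ge cN^{-7/10}$.

For the first term, $F(\hat\theta)=0$ implies $tF_{(0,t]}(\hat\theta)=-(N-t)F_{(t,N]}(\hat\theta)$. Lemma 1 gives
$$\|F_{(t,N]}(\hat\theta)\|_\infty\le C\{m\ell/(N-t)\}^{1/2}.$$
Since $N-t\asymp n_k$, we obtain (13). Its right side is $o(N^{-3/8})$, which closes the induction.

**Step 3: the estimating function.** Let
$$\mathcal B=\{\theta\in\Theta:\|\theta-\hat\theta\|_\infty\le\ell(mn_1)^{1/2}/N\}.$$
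By (13), $\vartheta_J\in\mathcal B$. Every $\theta\in\mathcal B$ has $\|\theta-\theta^*\|_\infty\lesssim m^{-2}$, and hence $\|\theta\|_*\lesssim1$ by (8).

For $\theta\in\mathcal B$ and $k<J$, put $\rho_k=\mu(\theta^\top\Phi)-\mu_{\vartheta_k}(\theta)$. Note that $n_k^{-22/5}\le m^{-8}\le T^{-2}$. Lemma 3, (12) and (13) therefore give
$$\|\rho_k\|_\infty\lesssim\begin{cases}\max(n_k,T^{5/r})^{-2r/5},&k\text{ early},\\[2pt]\{(mn_k)^{1/2}/N\}^r,&k\text{ late}.\end{cases}$$

Substituting $\psi_k=\psi-G_{\rho_k}$ into (3) gives the identity
$$\tilde F(\theta)-F(\theta)=\frac1N\sum_{k<J}t_k(P_{I_{k+1}}-P_{I_k})G_{\rho_k}.$$
The population mean cancels in every summand, whatever the design density. By Lemma 2 and $n_{k+1}\asymp n_k$,
$$\|\tilde F(\theta)-F(\theta)\|\lesssim\sum_{k<J}\frac{t_k}N\Big(\frac m{n_k}\Big)^{1/2}\|\rho_k\|_\infty+N^{-9}.$$

Since $r\ge2$, the exponent $1/2-2r/5$ is negative. An early summand is
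$$\lesssim\frac{m^{1/2}}N\max(n_k,T^{5/r})^{1/2-2r/5}\lesssim\Delta_r,$$
because $\max(n_1,T^{5/r})\gtrsim n_*$. A late summand is
$$\lesssim(m/N)^{(r+1)/2}\asymp\frac{m^{1/2}}NN^{1/2-2r/5}\le\Delta_r,$$
because $n_*\le N$. Thus $\sup_{\mathcal B}\|\tilde F-F\|\lesssim\Delta_r$.

**Step 4: the iteration.** On $\mathcal B$, Lemma 1 gives $\|F'-\tilde H_J\|_\infty=o(1)$. If $\theta^+$ is the update (4) of $\theta\in\mathcal B$, then
$$\|\theta^+-\hat\theta\|\le o(1)\|\theta-\hat\theta\|+C\|\tilde F(\theta)-F(\theta)\|,$$
and the same inequality holds in $\|\cdot\|_\infty$.

On $\mathcal B$ we have $\|\tilde F-F\|_\infty\lesssim m^{1/2}\Delta_r\le m/N$. This is negligible relative to the radius of $\mathcal B$, so all iterates remain in $\mathcal B$. After $\lceil\ell\rceil$ steps, $\|\tilde\theta-\hat\theta\|\lesssim\Delta_r$.

**Step 5: precision and storage.** With high probability, $\max_i|Y_i|\le N$. All summands used by the algorithm are then bounded by $N^C$ and are $N^C$-Lipschitz in the observation. Rounding observations and running sums to $C'\ell$ bits, with $C'$ large, changes each computed function and derivative by at most $N^{-20}$ on the relevant balls.

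Every linear system above has a bounded inverse, and the analysis uses the centers only through (12) and (13). The preceding bounds therefore survive rounding. If an overflow occurs or a step is undefined, the algorithm outputs zero.

By Lemma 3, each of the $O(\ell)$ epochs requires $O(mT\ell^{10}+m^2)$ numbers. These occupy $O(mT\ell^{12})=O(S/\ell)$ bits in total. At most $n_1-b<S/\ell^2$ raw observations are carried between blocks, which takes another $O(S/\ell)$ bits. The total is at most $S$ for large $N$. □

## S.4 Proof of Theorem 3

*Proof.* The upper bound in (1) follows from Theorem 2, since $\Delta_r\ge cN^{-2}$.

For the lower bound, recall the theorem of Marcinkiewicz (1939): a distribution whose cumulant generating function is a polynomial is Gaussian or degenerate. Hence $\mu^{(r)}\not\equiv0$ for every non-Gaussian family satisfying (A1).

Choose a multiple $n$ of $b$ in $[\ell n_*,2\ell n_*]$, and put $\nu=\lceil(n\ell^2)^{1/5}\rceil$. Condition (6) gives $n_*\le CN\ell^{-13}$, so $\nu\le m/\ell$. Moreover,
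$$n\ge\ell S\ge m^2\ell^2,\qquad m\nu^r\ge\ell^{3r/5}S,\qquad m^r\ell\le S.$$
Thus (5) holds, and Theorem 1 gives $\Delta(S,b)\gtrsim\Delta_r$.

For (2), apply Theorem 1 with $r=1$ and $\nu=\lfloor m/\ell\rfloor$. Let $n$ be the largest multiple of $b$ not exceeding $\nu^5/\ell^2$. Then $n\asymp N\ell^{-7}$ and (5) holds. The resulting bound is $\gtrsim N^{-4/5}$. □

## S.5 Proof of Proposition 1

*Proof.* If $S\ge\ell^4N$, store the rounded sample. If the family is Gaussian, then $F$ is affine, and we store its $O(m^2)$ rounded coefficients. In both cases, Lemma 1 shows that $O(\ell)$ bits per number determine the root to accuracy $N^{-\alpha}$ with high probability.

Now suppose $S\ge\ell^4m^d$. Let $I$ consist of the first $b\lceil m^2\ell^2/b\rceil$ observations, and let $\vartheta$ be the root of $F_I$. Computing it requires carrying $O(m^2\ell^3)$ bits, and Lemma 1 gives $\|\vartheta-\hat\theta\|_\infty\le Cm^{-1/2}$ with high probability.

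Accumulate the full Taylor polynomial of $F$ about $\vartheta$, to a fixed degree $q$, before applying $\Pi$. For each $u\in\{0,\dots,m\}^d$, the vector $\Phi(x,u)$ involves only $2d$ fixed coordinates. The polynomial therefore has $O(m^d)$ coefficients.

On the ball of radius $Cm^{-1/2}$ about $\hat\theta$, its error is $O(m^{1-(q+1)/2})$. This is $O(N^{-\alpha})$ when $q$ is large. Run iteration (4) with this polynomial and the matrix $F_I'(\vartheta)$, starting from $\vartheta$. Steps 4 and 5 of Section S.3 then give the result. □

## References

Bungartz, H.-J. and Griebel, M. (2004), 'Sparse grids', *Acta Numerica* **13**, 147–269.

Clarkson, K. L. and Woodruff, D. P. (2009), 'Numerical linear algebra in the streaming model', *ACM Symposium on Theory of Computing*.

Cohen, A., DeVore, R. and Schwab, C. (2011), 'Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs', *Analysis and Applications* **9**, 11–47.

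Huggins, J. H., Adams, R. P. and Broderick, T. (2017), 'PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference', arXiv:1709.09216.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019), 'Communication-efficient distributed statistical inference', *Journal of the American Statistical Association* **114**, 668–681.

Li, C. J., Mou, W., Wainwright, M. J. and Jordan, M. I. (2022), 'ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm', *Conference on Learning Theory*.

Lin, N. and Xi, R. (2011), 'Aggregated estimating equation estimation', *Statistics and Its Interface* **4**, 73–83.

Luo, L. and Song, P. X.-K. (2020), 'Renewable estimation and incremental inference in generalized linear models with streaming data sets', *Journal of the Royal Statistical Society, Series B* **82**, 69–97.

Mammen, E., Linton, O. and Nielsen, J. (1999), 'The existence and asymptotic properties of a backfitting projection algorithm under weak conditions', *The Annals of Statistics* **27**, 1443–1490.

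Marcinkiewicz, J. (1939), 'Sur une propriété de la loi de Gauss', *Mathematische Zeitschrift* **44**, 612–618.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018), 'On coresets for logistic regression', *Advances in Neural Information Processing Systems* **31**.

Nguyen, L. M., Liu, J., Scheinberg, K. and Takáč, M. (2017), 'SARAH: a novel method for machine learning problems using stochastic recursive gradient', *International Conference on Machine Learning*.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Quan, M. and Lin, Z. (2022), 'Optimal one-pass nonparametric estimation under memory constraint', arXiv:2208.08668.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016), 'Online updating of statistical inference in the big data setting', *Technometrics* **58**, 393–403.

Wu, Z., Wang, Z. and Deng, M. (2026), 'The cost of working memory in streaming mean estimation', arXiv:2610.39540.

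Yang, Y. and Yao, F. (2021), 'Online generalized additive model', arXiv:2112.09497.

Yang, Y., Yao, F. and Zhao, P. (2024), 'Online smooth backfitting for generalized additive models', *Journal of the American Statistical Association* **119**, 1215–1228.

Yi, H., Wang, Z. and Zhao, X. (2026), 'Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback', arXiv:2611.20904.

Yu, K., Park, B. U. and Mammen, E. (2008), 'Smooth backfitting in generalized additive models', *The Annals of Statistics* **36**, 228–260.

Zhang, T. and Simon, N. (2022), 'A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids', *The Annals of Statistics* **50**, 2848–2871.
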